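# Short Hardness Proofs for Integer Maximum Flow in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of sending as many indivisible packets as possible to a base station through a network of battery-powered sensors, several of which may be sources. Bodlaender, Tan, van Dijk and van Leeuwen proved that this problem is strongly NP-complete, and APX-hard with two power settings. They also proved it strongly NP-complete for sensors on a line with equal batteries and squared distances as costs. We give simpler proofs of these results. One reduction from Independent Set, with costs 2 and 3 only, yields both strong NP-completeness and APX-hardness. On the line, we encode 3-Partition in the gaps of a single chain of sensors, and correctness follows by counting the progress of the packets in two ways. This proof needs no irrational coordinates, no rounding of positions and no induction.

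## 1 Introduction

In a data-gathering sensor network, packets travel from source sensors to a base station, possibly by way of other sensors. Each transmission drains the battery of the sender by an amount that depends on the receiver. One wants to know how many packets can be delivered with the energy available.

If packets may be split, this is a linear program, and the problem and its relatives have mostly been studied in that form (e.g. [5,7]). Bodlaender, Tan, van Dijk and van Leeuwen [4] considered indivisible packets, and named the result the *Integer Max-Flow WSNC* problem. Nutov [10] later gave a constant-ratio approximation algorithm for it. The main result of [4] is that the problem is hard, in two senses.

- On *general graphs* it is strongly NP-complete, and it is APX-hard even with two power settings [4, Theorems 2 and 15].
- On *geometric configurations*, where sending over distance $d$ costs $d^2$, it is strongly NP-complete even when the nodes lie on a line and all batteries are equal [4, Theorems 5 and 10].

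We reprove both statements in full. We compare our proofs with those of [4], which are the only earlier ones we know of.

For general graphs, [4] uses two reductions. A short one from 3-Partition gives strong NP-completeness. APX-hardness is inherited from a theorem of Chekuri and Khanna [6] on an assignment problem that is essentially a special case of the flow problem. We obtain both conclusions from one direct reduction, which turns a $k$-vertex graph of degree at most three and independence number $\alpha$ into a network with maximum flow $2k+\alpha$. Its main device, a bin that holds three small items or two large ones, is due to Chekuri and Khanna.

The larger saving is on the line. For a 3-Partition instance with $n$ items, the proof in [4] places $n$ clusters of $n$ relays at coordinates involving square roots. An induction shows that a triangular array of these relays must empty their batteries in a prescribed way. Two further lemmas show that the argument survives rounding to a grid. We use instead one chain of almost equally spaced sensors at explicit rational positions. After two short estimates of what a sensor can afford, a single count determines the flow along the whole chain.

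From [4] we keep the idea of representing the triples by sources at the origin, and an item by the distance over which such a source sends a packet. Adding a large offset to the items is a familiar step in reductions from 3-Partition (see e.g. [3]), and our count is a node potential argument of the usual kind. What we believe to be new is the encoding of the items in the gaps of the chain.

Section 2 fixes the notation and lists the classical results we use. Section 3 contains the two reductions.

## 2 Preliminaries

### 2.1 The Model

We use the model of [4]. A network is a directed graph $G=(N,A)$ with a *sink* $t$, which only receives. All other nodes are *sensors*. Some sensors are designated as *sources*, and the rest are *relays*. Sensor $i$ has a battery of capacity $E_i$, and pays $e_{ij}$ for each packet that it sends along the arc $ij$. Capacities and costs are non-negative integers. A sensor has *two power settings* if its outgoing arcs have at most two different costs.

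### 2.2 The Problem

A *flow* assigns a non-negative integer $f_{ij}$ to each arc, so that every relay sends as many packets as it receives. The flow is *feasible* if

$$\sum_{j} f_{ij}\,e_{ij}\le E_i\qquad\text{for every sensor } i.$$

Its *value* is the number of packets that enter $t$. The Integer Max-Flow WSNC problem asks for a feasible flow of maximum value. The decision variant asks whether some feasible flow has value at least a given integer $F$.

**Lemma 1** *If some feasible flow has value at least $F$, then some feasible flow consists of exactly $F$ packets, each following a simple path from a source to $t$, with no packet entering a source.*

**PROOF.** Decompose the flow into paths and cycles carrying one packet each [1, Section 3.5]. Keep $F$ of the paths that end in $t$, and let each begin at the last source on it. No sensor spends more than before. $\square$

Such a flow has $f_{ij}\le F$ on every arc, so the decision variant is in NP.

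### 2.3 Two Classical Problems

We rely on the hardness of the following two problems only.

INDEPENDENT SET, DEGREE 3
INSTANCE: An undirected graph $H$ of maximum degree at most three.
OBJECTIVE: Find a largest set of pairwise non-adjacent vertices.

This problem is APX-hard [2], and its decision variant is NP-complete [9].

3-PARTITION
INSTANCE: Positive integers $B$ and $x_1,\dots,x_n$, where $n=3m$, $B/4<x_i<B/2$ and $\sum_i x_i=mB$.
QUESTION: Can the items $x_i$ be divided into $m$ triples, each of sum $B$?

This problem is NP-complete even when the numbers are written in unary [8].

## 3 Complexity

### 3.1 General Graphs and the Fixed Range Model

**Theorem 2** *The Integer Max-Flow WSNC problem is APX-hard and its decision variant is strongly NP-complete, even when every arc has cost 2 or 3 and every battery has capacity 2 or 6.*

**PROOF.** Let $H$ have $k$ vertices, maximum degree at most three and independence number $\alpha$. Make each vertex a source with battery 6. Make each edge a relay, with an arc from both its endpoints. A vertex of degree $d<3$ also gets arcs to $3-d$ relays of its own, so that every source has exactly three relays. Each relay has battery 2 and an arc to $t$. All these arcs cost 2. Finally, each source has an arc of cost 3 directly to $t$.

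An independent set $I$ gives a feasible flow of value $2k+|I|$: a source in $I$ sends one packet through each of its relays, and every other source sends two packets directly to $t$.

Conversely, take a feasible flow of value $F$. No source can afford four packets. Let $I$ be the set of sources that send three, so that $|I|\ge F-2k$. Since $2+2+3>6$, a source in $I$ sends only to relays. Since a relay can forward only one packet, this source occupies all three of its relays. Adjacent vertices share a relay, so $I$ is independent.

Hence the maximum flow value is $2k+\alpha$, which proves strong NP-completeness. Greedy selection shows that $\alpha\ge k/4$. So a flow of value at least $(1-\varepsilon)(2k+\alpha)$ yields an independent set of size at least

$$\alpha-\varepsilon(2k+\alpha)\ \ge\ (1-9\varepsilon)\,\alpha .$$

Thus we have an L-reduction [11], with constants 9 and 1, and the problem is APX-hard. $\square$

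**Corollary 3** *Unless $P=NP$, the Integer Max-Flow WSNC problem has neither a polynomial time approximation scheme nor a pseudo-polynomial time algorithm, even with two power settings.*

### 3.2 The Geometric Model

**Definition 4 ([4])** *In a* geometric configuration, *each node $i$ has a position $p(i)$, and each sensor $i$ can send to every other node $j$ at cost $e_{ij}=|p(i)-p(j)|^2$.*

As in [4], several nodes may have the same position.

**Theorem 5** *The decision variant of the Integer Max-Flow WSNC problem is strongly NP-complete on geometric configurations on a line, even when all batteries are equal and all positions are integers.*

The idea is as follows. A chain of sensors with battery $K$ and unit gaps can pass on $K$ packets. For each item $x_i$ we widen the first $x_i$ gaps slightly, so that each of them carries one packet fewer. If $K$ packets are still to arrive, then some packet has to be sent over these gaps from outside. This is the task of $m$ distant sources, each of which can afford three packets that skip $B$ gaps in total.

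**PROOF.** Take an instance of 3-PARTITION in unary, and note that $n,B\ge3$. For $0\le y<B$, let $w_y$ be the number of items greater than $y$. Then $w_0=n$ and $w_{B-1}=0$, and for $0<y<B$ exactly $w_{y-1}-w_y$ items are equal to $y$. Item $x_i$ is counted in $x_i$ of the numbers $w_y$, so

$$\sum_{y=0}^{B-1}w_y=mB. \tag{1}$$

Put

$$Q=nB^2,\qquad K=3Q^2+(2B+1)Q,\qquad d_y=1+\frac{w_y}{2K}.$$

The configuration $\mathbf C$ has nodes $s_1,\dots,s_m$ at the origin and a *chain* of nodes $v_0,\dots,v_B$, with

$$p(v_0)=Q,\qquad p(v_{y+1})=p(v_y)+d_y .$$

The sources are $s_1,\dots,s_m$ and $v_0$, and the sink is $v_B$. Every battery has capacity $K$. See Figure 1.

```
 s_1,...,s_m           v_0      v_1      v_2         v_{B-1}    v_B = t
      *-----------------*--------o--------o--- ... ----o----------#
               Q            d_0      d_1                 d_{B-1}
```

Fig. 1. Configuration $\mathbf C$, with the sources marked by stars.

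Multiplying all positions by $2K$ and all batteries by $4K^2$ leaves the feasible flows unchanged. It gives an instance with $m+B+1$ nodes, in which all positions, costs and batteries are integers bounded by a polynomial in $n$ and $B$. So we may work with $\mathbf C$ itself.

We first determine what the sensors can afford. Since $K>3n^2B^4$, we have

$$n^2<K,\qquad \frac{nB}{2K}\le\frac14,\qquad 1\le d_y^2\le\frac43 . \tag{2}$$

**Lemma 6** *For $0\le y<B$ we have $\lfloor K/d_y^2\rfloor=K-w_y$.*

**PROOF.** Write $w=w_y$ and $d=d_y$. The positive numbers $1-w/K$, $d$, $d$ have mean 1, so their product is at most 1. That is, $(K-w)d^2\le K$. On the other hand, since $w^2\le n^2<K$,

$$(K-w+1)\,d^2\ \ge\ (K-w+1)\Bigl(1+\frac wK\Bigr)\ =\ K+1-\frac{w(w-1)}K\ >\ K. \qquad\square$$

**Lemma 7** *A source $s_j$ cannot afford four packets to the chain. It can afford three packets to $v_a,v_b,v_c$ (not necessarily distinct) if and only if $a+b+c\le B$.*

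**PROOF.** Four packets cost at least $4Q^2$, which exceeds $K$ because $Q>2B+1$.

Write $p(v_y)=Q+u_y$. By (1), $y\le u_y\le y+mB/(2K)$. With $U=u_a+u_b+u_c$, the three packets cost

$$3Q^2+2QU+(u_a^2+u_b^2+u_c^2).$$

If $a+b+c\ge B+1$, then $U\ge B+1$ and the cost exceeds $K$. If $a+b+c\le B$, then $U\le B+\frac14$ by (2). The term in parentheses is then at most $U^2\le\frac32B^2\le Q/2$, so the cost is at most $3Q^2+2QB+Q/2+Q/2=K$. $\square$

**Proposition 8** *$\mathbf C$ has a feasible flow of value at least $K$ if and only if the items can be divided into triples of sum $B$.*

**PROOF.** Suppose that the triples exist. For each item $x_i$ in the $j$th triple, let $s_j$ send a packet to $v_{x_i}$. For each $y<B$, let $v_y$ send $K-w_y$ packets to $v_{y+1}$. A relay $v_y$ then receives $(K-w_{y-1})+(w_{y-1}-w_y)$ packets, which is the number it sends. This flow is feasible by Lemmas 6 and 7, and its value is $K-w_{B-1}=K$.

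Conversely, take a feasible flow of exactly $K$ packets as in Lemma 1. Give each $s_j$ *level* 0, and give $v_y$ level $y$. The *progress* of a transmission of one packet is the level of the receiver minus the level of the sender. Let $P(i)$ be the total progress of the transmissions made by sensor $i$. Every packet goes from level 0 to level $B$, so

$$\sum_i P(i)=BK. \tag{3}$$

We now bound the same sum sensor by sensor.

*The chain.* A transmission from $v_y$ to $v_{y+1}$ has progress 1 and costs $d_y^2$. Any other transmission from $v_y$ has progress $h<0$ or $h\ge2$, because no packet enters a source. It costs at least $(h+1)d_y^2$. This is trivial for $h<0$, and for $h\ge2$ the cost is at least $h^2\ge\frac43(h+1)\ge(h+1)d_y^2$, by (2). So if $v_y$ makes $r_y$ of these other transmissions, it spends at least $(P(v_y)+r_y)\,d_y^2$. As $P(v_y)+r_y$ is an integer, Lemma 6 gives

$$P(v_y)+r_y\le K-w_y. \tag{4}$$

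*The sources at the origin.* Each packet sent by $v_0$ costs at least $d_0^2$, so $v_0$ sends at most $K-n$ packets. Hence the $s_j$ together send at least $n=3m$ packets. By Lemma 7, each of them sends exactly three, and

$$P(s_j)\le B. \tag{5}$$

Summing (4) and (5) over all sensors, and using (3) and (1), we obtain

$$BK+\sum_{y=0}^{B-1} r_y\ \le\ \sum_{y=0}^{B-1}(K-w_y)+mB\ =\ BK .$$

So every $r_y$ is zero, and equality holds throughout (4) and (5). Thus each chain sensor $v_y$ sends $K-w_y$ packets to $v_{y+1}$ and nothing else. By conservation, each relay $v_y$ receives $w_{y-1}-w_y$ packets from the $s_j$, one for each item equal to $y$. This accounts for all $n$ packets sent by the $s_j$, so the levels at which these packets enter the chain form the multiset $\{x_1,\dots,x_n\}$. Grouping them by source divides the items into $m$ triples, and the $j$th triple has sum $P(s_j)=B$. $\square$

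Together with membership in NP, this proves Theorem 5. $\square$

## 4 Conclusion

We have derived the strong NP-completeness and APX-hardness results of Bodlaender, Tan, van Dijk and van Leeuwen from two direct reductions. Our Theorem 2 and Corollary 3 contain their results for general graphs and for two power settings [4, Theorems 2 and 15, Corollary 3]. Our Theorem 5 contains their three results for the line [4, Theorems 5 and 10, Corollary 9], with integer positions and equal batteries in the same instance. The approximation algorithms and the treewidth results of [4] are separate matters, which we have not revisited.
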